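\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\sect}[1]{\par\vspace{6mm}\refstepcounter{section}{\bfseries\thesection. #1.}}
\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\cP{\mathcal P}
\def\la{\lambda}
\def\al{\alpha}
\def\si{\sigma}
\def\ep{\varepsilon}
\def\one{\mathbf 1}

\begin{document}

\begin{center}
{\bf MATCHING THE EXACT MAXIMUM LIKELIHOOD ESTIMATOR\\
OF A DRIFT WITHOUT KNOWING THE COVARIANCE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The exact maximum likelihood estimator of the drift of a discretely observed Gaussian process with stationary increments is computed from the covariance of the noise. We study an estimator which needs no such information: the value of a zero-sum game on the Hankel matrix of the increments. For every stationary noise and every sample size, its risk is at most $G$ times the variance of the best linear unbiased estimator that uses half of the sample and has weights of normalized square norm at most $G$. Neither the half nor the order of the factor $G$ can be improved. Under a one-sided condition on the spectral density we remove the restriction on the weights. A variant is asymptotically efficient for every nondeterministic Gaussian noise with a regularly varying spectral density, even under periodic disturbances of arbitrary size.
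\end{abstract}

\sect{Introduction}
Records from hydrology, finance and telecommunications often consist of a linear trend and a strongly dependent noise whose covariance is poorly known. We consider the model
\begin{equation}\label{model}
Y_t=\mu t+Z_t,\qquad t\ge0,
\end{equation}
where $Z$ is centered, $Z_0=0$, and $Z$ has stationary increments in the wide sense. The process is observed at the times ${\bf t}=(h,2h,\dots,Nh)'$. If $Z$ is Gaussian and the observation vector ${\bf Y}$ has invertible covariance matrix $\Gamma$, then the exact maximum likelihood estimator (MLE) of $\mu$ and its variance are
\begin{equation}\label{mle}
\hat\mu_N=\frac{{\bf t}'\Gamma^{-1}{\bf Y}}{{\bf t}'\Gamma^{-1}{\bf t}},
\qquad v_N=\frac1{{\bf t}'\Gamma^{-1}{\bf t}}.
\end{equation}
Hu, Xiao and Zhang \cite{HXZ} studied \eqref{mle} for $Z=\si B^H$, a fractional Brownian motion with known Hurst parameter. The formula is explicit, but it requires $\Gamma$ up to a scalar. We ask how much of its accuracy can be kept when nothing is known about $\Gamma$. A general stationary covariance has as many parameters as there are observations, so one cannot simply estimate it and substitute.

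Several asymptotic answers are known. If the increments have a positive continuous spectral density, their sample mean is efficient \cite{Gre}. Adenstedt \cite{Ade} found efficient weights when the density behaves like a known power at the origin. Dahlhaus \cite{Dah} obtained an efficient estimator under long memory by inserting an estimated exponent. Takabatake, Yu and Zhang \cite{TYZ} proved that the joint MLE is efficient in smooth parametric families with a power law at the origin. See \cite{Gin} for a recent account of the behavior of $v_N$. These estimators rely on a prescribed form of the spectrum near zero. We know of no earlier finite-sample comparison with \eqref{mle} that avoids such an assumption.

Our method has a different source. Choosing a filter from the data, under a bound on its Euclidean norm, is standard in array processing \cite{Cap,CZO}. Oracle inequalities for such filters were proved in \cite{JN,HJNO} for an unknown signal in white noise. We borrow from those two papers the idea of comparing two filters through their convolution. In our problem the shape of the signal is known and the noise is unknown.

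We now fix the notation. Put
\[
X_k=h^{-1}(Y_{kh}-Y_{(k-1)h})=\mu+\xi_k,\qquad k=1,\dots,N.
\]
A \emph{noise} is any real, centered, wide-sense stationary sequence $\xi$. Its spectral measure $F$ is defined by $\EE\xi_0\xi_k=\int_{-\pi}^{\pi}e^{ik\la}dF(\la)$, and $f$ denotes the density of the absolutely continuous part of $F$. A polynomial $u(z)=\sum_{j=0}^{m-1}u_jz^j$ is said to have \emph{length} $m$; its last coefficients may vanish. We write
\[
u[x]_t=\sum_ju_jx_{t+j},\qquad
\si_F^2(u)=\EE|u[\xi]_t|^2=\int|u|^2dF,
\]
where $|u|$ stands for $|u(e^{i\la})|$. A \emph{filter} is a real polynomial $p$ with $p(1)=1$, that is, a linear unbiased estimator of $\mu$. Thus
\[
v_m=v_m(F)=\min\{\si_F^2(p):\ p\text{ is a filter of length }m\}.
\]
We take this as the definition of $v_m$ for every noise. The sample mean is the filter $b_m(z)=m^{-1}\sum_{j<m}z^j$, and
\begin{equation}\label{box}
|b_m|\le\min\Big(1,\frac{\pi}{m|\la|}\Big),\qquad |b_2|=\cos\frac\la2\qquad(|\la|\le\pi).
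\end{equation}
The \emph{gain} of a filter of length $m$ is $m\sum p_j^2$. It is the factor by which the filter is worse than the sample mean when $Z$ is a Brownian motion. For $G\ge1$ let $\cP_{m,G}$ be the set of filters of length $m$ and gain at most $G$, and let
\[
v_{m,G}(F)=\min_{p\in\cP_{m,G}}\si_F^2(p).
\]
Our estimator is $V_{m,G}(X)$, where
\begin{equation}\label{game}
V_{m,G}(x)=\min_{p\in\cP_{m,G}}\ \max_{q\in\cP_{m,G}}\ \sum_{i,j=0}^{m-1}q_i\,p_j\,x_{i+j+1}.
\end{equation}
It uses $2m-1$ observations. The inner maximum equals the empirical mean of $p[x]_1,\dots,p[x]_m$ plus $\sqrt{G-1}$ times their empirical standard deviation. Hence \eqref{game} is a second-order cone program.

In Section 2 we prove that, for every noise,
\[
\EE\big(V_{m,G}(X)-\mu\big)^2\le G\,v_{m,G}(F).
\]
In Section 3 we show that the single choice $G=2$ competes with the unrestricted MLE, with absolute constants, whenever $\la f(\la)$ is nondecreasing. Section 4 obtains the exact asymptotic variance of the MLE under regular variation. Section 5 gives lower bounds which show that the losses in Section 2 cannot be avoided, that no linear estimator has the property of Section 3, and that exact efficiency needs some regularity. The letters $c,C$ denote positive constants which may change from line to line.

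\sect{Oracle inequality}
The basic estimate holds for each sequence separately.

\begin{theorem}\label{oracle}
Let $m\ge1$ and $G\ge1$. For every real sequence $x$, every $y\in\RR$ and every $p\in\cP_{m,G}$,
\begin{equation}\label{path}
\big(V_{m,G}(x)-y\big)^2\le\frac Gm\sum_{t=1}^m\big(p[x]_t-y\big)^2 .
\end{equation}
Consequently, if $N\ge2m-1$, then for every noise and every $\mu$,
\begin{equation}\label{risk}
\EE\big(V_{m,G}(X)-\mu\big)^2\le G\,v_{m,G}(F).
\end{equation}
The right side equals $Gv_m(F)$ whenever the weights of $\hat\mu_m$ have gain at most $G$.
\end{theorem}

\begin{proof}
The coefficients of a filter add up to one, so adding a constant to $x$ adds the same constant to $V_{m,G}(x)$ and to $p[x]$. We may therefore take $y=0$. The matrix $M=(x_{i+j+1})_{0\le i,j<m}$ is symmetric, and $Mp=(p[x]_1,\dots,p[x]_m)'$. Every element of $\cP_{m,G}$ has Euclidean norm at most $\sqrt{G/m}$. Letting the minimizing player use $p$, we get
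\[
V_{m,G}(x)\le\max_{q\in\cP_{m,G}}q'Mp\le\sqrt{G/m}\,\|Mp\|.
\]
Letting the maximizing player use the same $p$, we get by symmetry
\[
V_{m,G}(x)\ge\min_{q\in\cP_{m,G}}p'Mq=\min_{q\in\cP_{m,G}}q'Mp\ge-\sqrt{G/m}\,\|Mp\|.
\]
This is \eqref{path}. For $x=X$ and $y=\mu$, each term of the sum in \eqref{path} has expectation $\si_F^2(p)$. Minimizing over $p$ gives \eqref{risk}.
\end{proof}

For Gaussian noise, $v_{m,G}$ is also the best risk of any stable estimator designed with knowledge of $F$. Indeed, let $T\in C^1(\RR^m)$ satisfy $T(x+y\one)=T(x)+y$ and $\|\nabla T\|^2\le G/m$. Then $p=\EE\nabla T(\xi)$ lies in $\cP_{m,G}$. By Gaussian integration by parts, $p[\xi]_1$ is the projection of $T(\xi)$ on the first Wiener chaos. Hence $\EE(T(X)-\mu)^2\ge v_{m,G}(F)$.

We shall produce filters of small gain as follows. If a filter $q$ has nonnegative coefficients and length at most $m/2$, then by Young's inequality
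\begin{equation}\label{pos}
q\,b_{\lceil m/2\rceil}\in\cP_{m,2},\qquad\text{and so}\qquad v_{m,2}(F)\le\si_F^2(q).
\end{equation}

\sect{Adaptation}
We now compare the estimator
\[
\tilde\mu_N=V_{\lceil N/2\rceil,2}(X),
\]
which has no tuning parameter, with the unrestricted MLE. The hypothesis is that $F$ has a density with
\begin{equation}\label{mono}
\la f(\la)\le K\la'f(\la')\qquad\text{for }0<\la\le\la'<\pi.
\end{equation}
In words, the power per octave does not decrease with the frequency, up to the factor $K$.

The density of fractional Gaussian noise is a multiple of $(1-\cos\la)\sum_k|\la+2\pi k|^{-1-2H}$. This expression lies between two absolute constants times $\la^{1-2H}+\la^2/H$. So a single absolute $K$ serves for all $H\in(0,1)$ and for all sums of independent fractional Brownian motions. Condition \eqref{mono} also holds, with $K=1$, for every nondecreasing density. This includes zeros of infinite order and gaps at the origin, where $v_N$ decays faster than any power of $N$.

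We first show that a filter cannot be too small away from the origin. For $0<\ep<\pi$ put
\[
\kappa=\cos\frac\ep2,\qquad r=\frac{1-\sin(\ep/2)}{1+\sin(\ep/2)},\qquad
d\nu_\ep=\frac{\sin(\ep/2)}{\pi\sin^2(\la/2)}\,d\la\quad\text{on }(\ep,\pi).
\]
We shall use the elementary bounds
\begin{equation}\label{elem}
\frac{4\ep}{\pi^2\la^2}\le\frac{d\nu_\ep}{d\la}\le\frac{2\ep}{\la^2},\qquad
\frac\kappa2r^{m-1}\ge
\begin{cases}(\kappa/2)^{2m}&\text{for all }\ep,\\[2pt]
\frac14e^{-2m\ep}&\text{for }\ep\le1.\end{cases}
\end{equation}

\begin{lemma}\label{harm}
For every filter $p$ of length $m$ and every measurable $\psi\ge0$,
\[
\int|p|^2e^{\psi}\,d\nu_\ep\ge\frac\kappa2\,r^{m-1}\exp\Big(\int\psi\,d\nu_\ep\Big).
\]
\end{lemma}

\begin{proof}
By truncation we may assume that $\psi$ is bounded. Write $|p|^2=Q(\cos^2(\la/2))$, where $Q$ is a polynomial of degree less than $m$ with $Q(1)=1$. The relation $\cos(\la/2)=\kappa\cos(\theta/2)$ maps $\theta\in(0,\pi)$ onto $\la\in(\ep,\pi)$, and $\la\ge\theta$. Since $\kappa^2(1+r)^2=4r$, the polynomial
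\[
R(z)=z^{m-1}Q\big(\kappa^2(1+z)^2/(4z)\big)
\]
satisfies $|R(e^{\pm i\theta})|=|p(e^{i\la})|^2$ and $R(r)=r^{m-1}$. Also $|1-re^{i\theta}|=(1+r)\sin(\la/2)$. Hence the Poisson measure of the point $r$, folded onto $(0,\pi)$, is the probability measure
\[
d\omega=\frac{1-r^2}{\pi|1-re^{i\theta}|^2}\,d\theta=\frac{\sin(\ep/2)}{\pi\sin^2(\la/2)}\,d\theta .
\]
Subharmonicity of $\log|R|$ gives $\int\log|p|^2d\omega\ge\log r^{m-1}$. Next, $d\nu_\ep=J\,d\omega$ with
\[
J=\frac{d\la}{d\theta}=\frac{\kappa\sin(\theta/2)}{\sin(\la/2)}
=\frac{\kappa(1+r)|1-e^{i\theta}|}{2|1-re^{i\theta}|}\le1 .
\]
The functions $1-z$ and $1-rz$ are outer, so $\int\log J\,d\omega=\log(\kappa/2)$. Jensen's inequality now yields
\[
\int|p|^2e^\psi J\,d\omega\ge\frac\kappa2r^{m-1}\exp\Big(\int\psi\,d\omega\Big).
\]
Finally, $\int\psi\,d\omega\ge\int\psi\,d\nu_\ep$ because $J\le1$.
\end{proof}

\begin{theorem}\label{adapt}
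There is an absolute constant $C_0$ such that, for every noise with a spectral density satisfying \eqref{mono} and every $\mu$,
\begin{equation}\label{adapteq}
\EE(\tilde\mu_N-\mu)^2\le C_0K\,v_m(F)\qquad\text{whenever }N\ge C_0m .
\end{equation}
\end{theorem}

\begin{proof}
All constants in this proof are absolute. By \eqref{risk} and \eqref{pos}, it is enough to find a filter $q$ such that
\begin{equation}\label{goal}
q\text{ has nonnegative coefficients and length at most }Cm,\qquad\si_F^2(q)\le CKv_m .
\end{equation}
Put $\phi(\la)=\la f(\la)$. Its running supremum lies between $\phi$ and $K\phi$, so we may assume that $\phi$ is nondecreasing and $K=1$. We may also assume $f\not\equiv0$, so that $v=v_m>0$. Let $p$ be the optimal filter of length $m$. By \eqref{elem},
\begin{equation}\label{pv}
\int|p|^2\phi\,d\nu_\ep\le2\int_0^\pi|p|^2f\,d\la=v\qquad(0<\ep<\pi).
\end{equation}

\emph{Low frequencies.} For $\ep\le1/m$, Lemma \ref{harm} with $\psi=0$ gives $1\le C\ep\int_\ep^\pi|p|^2\la^{-2}d\la$. Multiply by $f(\ep)$ and integrate. Since $\int_0^\la\phi\le\la\phi(\la)$,
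\begin{equation}\label{low}
\int_0^{1/m}f(\ep)\,d\ep\le C\int_0^\pi|p|^2\la^{-2}\int_0^\la\phi(\ep)\,d\ep\,d\la\le Cv .
\end{equation}

\emph{High frequencies.} Lemma \ref{harm} with $\psi=0$, monotonicity and \eqref{pv} give $\phi(\ep)(\kappa/2)^{2m}\le v$ for all $\ep$. Since $\cos^{12}(1/2)<1/4$, it follows that
\begin{equation}\label{high}
\phi\,|b_2|^{14m}\le v\qquad\text{on }[1,\pi).
\end{equation}

\emph{Middle frequencies.} Let $\psi=\log_+(\phi/v)$. For each integer $j$ with $1\le j\le\psi(1)$ put
\[
\la_j=\inf\{\la\ge1/m:\psi(\la)\ge j\}\in[1/m,1].
\]
We claim that $\sum_j\la_j^{-1}\le Cm$. Suppose that the sum is not empty, and let $\ep=\inf\{\la\ge1/m:\phi(\la)>v\}\le1$. Then $e^\psi=\phi/v$ on $(\ep,\pi)$. By Lemma \ref{harm}, \eqref{elem} and \eqref{pv},
\[
1\ge\frac14\exp\Big(-2m\ep+\frac{4\ep}{\pi^2}\int_\ep^\pi\psi\,\frac{d\la}{\la^2}\Big).
\]
As $\ep\ge1/m$, the integral is at most $Cm$. It is at least $\sum_j(\la_j^{-1}-\pi^{-1})\ge\frac12\sum_j\la_j^{-1}$, which proves the claim.

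We now multiply moving averages, as in Ingham's construction \cite{Ing}. Put $n_j=\lceil2\pi/\la_j\rceil$. By \eqref{box}, $|b_{n_j}|\le1/2$ for $\la\ge\la_j$. Hence
\begin{equation}\label{mid}
\phi\prod_j|b_{n_j}|^2\le ve^{\psi}4^{-\lfloor\psi\rfloor}\le ev\qquad\text{on }[1/m,1].
\end{equation}
The filter $q=b_m\,b_2^{7m}\prod_jb_{n_j}$ has nonnegative coefficients and length at most $Cm$. By \eqref{low}, \eqref{high} and \eqref{mid},
\[
\si_F^2(q)\le Cv+2ev\int_{1/m}^\pi\frac{\pi^2}{m^2\la^3}\,d\la\le Cv .
\]
This proves \eqref{goal}.
\end{proof}

For large samples the hypothesis matters only near the origin. Recall that a noise is \emph{nondeterministic} if $\log f$ is integrable. In that case, uniformly over polynomials $p$ of length $m$,
\begin{equation}\label{sup}
\max_{|z|=1}|p(z)|^2\le e^{o(m)}\si_F^2(p).
\end{equation}
To see this, fix $\varrho<1$. Subharmonicity of $\log|p|$ and Jensen's inequality for $|p|^2f$ give $|p(z)|^2\le C_\varrho\si_F^2(p)$ on $|z|=\varrho$. Moreover $\max_{|z|=1}|p|\le\varrho^{-m}\max_{|z|=\varrho}|p|$, and $\varrho$ is arbitrary.

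\begin{corollary}
Let the noise be nondeterministic. Suppose that $F$ is absolutely continuous on some $[-\la_0,\la_0]$ and that \eqref{mono} holds for $\la'\le\la_0$. Then \eqref{adapteq} holds for all large $m$, with a larger absolute constant $C_0$.
\end{corollary}

\begin{proof}
Let $\tilde F$ have density $f(\min(|\la|,\la_0))$, which satisfies \eqref{mono}. Let $p$ be the optimal filter of length $m$ for $F$. By \eqref{sup},
\[
v_{2m}(\tilde F)\le\si_{\tilde F}^2(p\,b_2^m)\le\big(1+e^{o(m)}\cos^{2m}(\la_0/2)\big)v_m(F).
\]
Take $q$ as in \eqref{goal} for $\tilde F$ and length $2m$. Then, for large $m$,
\[
\si_F^2(q\,b_2^m)\le CKv_m(F)+\EE\xi_0^2\,\cos^{2m}(\la_0/2).
\]
The last term is $o(v_m)$, because \eqref{sup} gives $v_m\ge e^{-o(m)}$. So $q\,b_2^m$ satisfies \eqref{goal}.
\end{proof}

\sect{Efficiency}
In this section the constant factor is reduced to $1+o(1)$. We assume:

\medskip
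\noindent(R) \emph{The noise is Gaussian and nondeterministic, $F$ is absolutely continuous near $0$, and $f$ is regularly varying at $0+$ with some unknown index $\al>-1$.}
\medskip

\noindent For fractional Brownian motion, $\al=1-2H$. No smoothness, no rate of regular variation and no upper bound on $\al$ is assumed. Constants may now depend on $F$.

We also allow a disturbance of arbitrary size. Fix $G\ge2$ and integers $m=m_N=o(N)$, and suppose that we observe
\begin{equation}\label{dist}
X_t=\mu+\xi_t+s_t,\qquad\text{where }p[s]=0\text{ for some }p\in\cP_{m,G}.
\end{equation}
Both $s$ and $p$ are unknown and may depend on $N$ and on $\xi$. By \eqref{pos}, $s$ may be any sum of periodic sequences of mean zero whose periods add up to at most $m/2$.

For an integrable function $g$ on $[0,1]$ put
\[
\hat g(x)=\int_0^1g(t)e^{ixt}dt,\qquad S_jg(z)=\int_0^1g(t)z^{\lfloor jt\rfloor}dt .
\]
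Let $n=N-2m+2$ and $k=\lceil\sqrt{mN}\rceil$. For a real polynomial $u$ of length $n$, the statistic
\[
\langle u\rangle=V_{m,G}(u[X])
\]
depends only on $X_1,\dots,X_N$. Fix a real nonzero $\chi\in C_c^\infty(0,1)$ with integral zero, and let
\[
\beta_a(t)=\frac{(t(1-t))^{a/2}}{B(1+a/2,1+a/2)} .
\]
We define
\begin{equation}\label{star}
\tilde\al=-1+\frac{\log_+\big(\langle S_k\chi\rangle^2/\langle S_n\chi\rangle^2\big)}{\log(n/k)},
\qquad \mu_N^*=\langle S_n\beta_{\tilde\al}\rangle,
\end{equation}
with $\tilde\al=0$ when the formula is undefined. The beta weights and the use of an estimated exponent come from \cite{Ade,Dah}.

Write $\rho_j=f(1/j)/j$. For a polynomial $u$, possibly complex, let
\[
\Delta(u)=\frac{G^2}m\sum_{t=1}^{2m-1}\big|u[\xi]_t-u[\xi]_1\big|^2 .
\]
For real $u$, apply \eqref{path} to $x=u[X]$ and $y=u(1)\mu+u[\xi]_1$, with $p$ as in \eqref{dist}. We have $p[u[s]]=u[p[s]]=0$ and $(\sum|p_j|)^2\le G$. Young's inequality therefore gives
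\begin{equation}\label{clean}
\big(\langle u\rangle-u(1)\mu-u[\xi]_1\big)^2\le\Delta(u).
\end{equation}
The right side does not involve $s$.

We use two facts on regular variation \cite[Theorems 1.5.2 and 1.5.6]{BGT}. First, $f(x/j)/f(1/j)\to x^\al$ uniformly on compact subsets of $(0,\infty)$. Second, for each $\eta>0$ there is $\la_0>0$ such that
\begin{equation}\label{potter}
\frac{f(\la)}{f(\la')}\le2\Big(\frac\la{\la'}\Big)^{\al}\max\Big(\frac\la{\la'},\frac{\la'}\la\Big)^{\eta}
\qquad(0<\la,\la'\le\la_0).
\end{equation}
We always take $\la_0$ so small that $F$ is absolutely continuous on $[-\la_0,\la_0]$.

\begin{lemma}\label{scal}
Assume {\rm(R)}, and let $|\hat g(x)|\le A(1+|x|)^{-\gamma}$ with $2\gamma>1+\al$. Then, as $j\to\infty$,
\[
\si_F^2(S_jg)/\rho_j\to\int_\RR|\hat g(x)|^2|x|^\al dx .
\]
Moreover $\si_F^2(S_jg)=O(\rho_j)$, and $\EE\Delta(S_jg)=o(\rho_j)$ if $m=o(j)$, uniformly in $g$ for fixed $A$ and $\gamma$.
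\end{lemma}

\begin{proof}
Expand the periodic function $y\mapsto e^{-i\la(y-\lfloor y\rfloor)}$ in its Fourier series, which converges boundedly. This gives
\[
S_jg(e^{i\la})=\sum_{l\in\mathbb Z}\frac{1-e^{-i\la}}{i(\la+2\pi l)}\,\hat g\big(j(\la+2\pi l)\big).
\]
Since $\gamma>0$, we obtain $|S_jg|\le CA(1+j|\la|)^{-\gamma}$ on $[-\pi,\pi]$. From the definition, $S_jg(e^{ix/j})\to\hat g(x)$.

Let $0\le h_j(\la)\le C(1+j|\la|)^{-2\gamma}$ and $h_j(x/j)\to h(x)$. Then
\[
\rho_j^{-1}\int h_j\,dF\to\int_\RR h(x)|x|^\al dx .
\]
Indeed, the set $|\la|>\la_0$ contributes $O(j^{-2\gamma})=o(\rho_j)$ to $\int h_j\,dF$. On the rest we substitute $\la=x/j$ and use dominated convergence, justified by \eqref{potter} with small $\eta$.

Apply this to $|S_jg|^2$, to $(1+j|\la|)^{-2\gamma}$, and to $(1+j|\la|)^{-2\gamma}\min(1,m^2\la^2)$. The three assertions follow, since $\EE\Delta(u)\le8G^2\int|u|^2\min(1,m^2\la^2)\,dF$.
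\end{proof}

For $\operatorname{Re}a>-2$, $x>0$ and $\tau=(1+a)/2$, Poisson's integral for the Bessel function \cite{Wat} reads
\[
\hat\beta_a(x)=e^{ix/2}\,\Gamma(\tau+1)(4/x)^\tau J_\tau(x/2).
\]
We have $J_\tau(x)=O(x^{-1/2})$ as $x\to\infty$, locally uniformly in $\tau$. So Lemma \ref{scal} applies to $\beta_a$ with $2\gamma=\al+3/2$, uniformly in the complex disc $|a-\al|\le1/2$. The identity $\int_0^\infty J_\tau^2(x)\,dx/x=1/(2\tau)$ for $\tau>0$ and the duplication formula give
\[
\int_\RR|\hat\beta_\al(x)|^2|x|^\al dx=c_\al:=\frac{2\pi\,\Gamma(1+\al)}{B(1+\al/2,1+\al/2)} .
\]
For the density $f_\al=|1-e^{i\la}|^\al$, Adenstedt \cite{Ade} proved that
\begin{equation}\label{aden}
v_N=\frac{2\pi\,B(N,1+\al)}{B(1+\al/2,1+\al/2)}\sim c_\al N^{-1-\al}.
\end{equation}
We extend this by a localization of the kind used for Christoffel functions, as in \cite{MNT}.

\begin{lemma}\label{chris}
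Under {\rm(R)}, $v_N(F)\sim c_\al\rho_N$.
\end{lemma}

\begin{proof}
The filter $S_N\beta_\al$ gives the upper bound. For the lower bound let $p$ be optimal of length $N$. Fix $\delta,\eta\in(0,1/4)$ and put
\[
l=\lceil\delta N\rceil,\qquad P=p\,b_l\,b_2^{\,l},\qquad I=\int|P|^2f_\al\,d\la,\qquad \ell_N=N^\al f(1/N).
\]
By \eqref{aden}, $\ell_NI\ge(c_\al+o(1))(1+2\delta)^{-1-\al}\rho_N$. We split $I$ into three parts, with $\la_0$ taken from \eqref{potter} for the exponent $1$.

First let $|\la_1|\le1/N$ and $P(e^{i\la_1})\ne0$. The real parts of the coefficients of $P(e^{i\la_1}z)/P(e^{i\la_1})$ form a filter of length $2N$. Lemma \ref{harm} for this filter, with $\psi=0$ and $\ep=2/N$, gives
\[
|P(e^{i\la_1})|^2\le C\int_{1/N\le|\la|\le\pi}|P|^2\frac{d\la}{N\la^2}\le CN^{1+\al}I .
\]
Thus the set $|\la|\le\eta/N$ contributes at most $C\eta^{1+\al}I$ to $I$, where $C$ depends only on $\al$.

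Second, on $\eta/N\le|\la|\le\la_0$ we have $\ell_Nf_\al|b_l|^2\le(1+o(1))f$ uniformly. For $N|\la|\le L$, with $L$ fixed, this follows from uniform convergence. For $N|\la|>L$, \eqref{potter} and \eqref{box} bound $\ell_Nf_\al|b_l|^2/f$ by $C/(\delta^2L)$, which is less than one if $L$ is large. So this set contributes at most $(1+o(1))v_N$ to $\ell_NI$.

Third, by \eqref{sup} the set $|\la|>\la_0$ contributes at most $e^{o(N)}\cos^{2l}(\la_0/2)\,v_N=o(v_N)$ to $\ell_NI$.

Altogether $(1-C\eta^{1+\al})\ell_NI\le(1+o(1))v_N$. Let $N\to\infty$ and then $\eta,\delta\to0$.
\end{proof}

\begin{theorem}\label{eff}
Assume {\rm(R)} and \eqref{dist}. Let $\hat\mu_N$ be the exact MLE computed from the true covariance and the undisturbed data $\mu+\xi$. Then
\[
\frac{\mu_N^*-\hat\mu_N}{\sqrt{v_N}}\to0\ \text{ in probability},\qquad
\frac{\mu_N^*-\mu}{\sqrt{v_N}}\xrightarrow{\mathcal L}\mathcal N(0,1).
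\]
\end{theorem}

\begin{proof}
We have $m=o(k)$, $k=o(n)$ and $n\sim N$. By \eqref{clean} and Lemma \ref{scal}, $\langle S_j\chi\rangle/\sqrt{\rho_j}$ converges in law to a nondegenerate normal variable for $j=k$ and for $j=n$. Hence $\log\langle S_j\chi\rangle^2=\log\rho_j+O_P(1)$. By \eqref{potter},
\[
\log(\rho_k/\rho_n)=(1+\al+o(1))\log(n/k).
\]
Therefore $\tilde\al\to\al$ in probability.

The random function $W(a)=S_n\beta_a[\xi]_1$ is analytic near the disc $|a-\al|\le1/2$, and $\Delta(S_n\beta_a)$ is a sum of squared moduli of analytic functions of $a$. Cauchy's formula on the boundary circle and Lemma \ref{scal} give
\[
\EE\sup_{|a-\al|\le1/4}|W'(a)|^2=O(\rho_n),\qquad
\EE\sup_{|a-\al|\le1/4}\Delta(S_n\beta_a)=o(\rho_n).
\]
Together with \eqref{clean}, these bounds yield
\[
\mu_N^*=\mu+W(\tilde\al)+o_P(\sqrt{\rho_n})=\mu+W(\al)+o_P(\sqrt{\rho_n}).
\]
Now $\mu+W(\al)$ is a linear unbiased estimator based on the undisturbed data. Its difference from the optimal one, $\hat\mu_N$, is uncorrelated with $\hat\mu_N$. By Lemmas \ref{scal} and \ref{chris},
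\[
\EE\big(\mu+W(\al)-\hat\mu_N\big)^2=\si_F^2(S_n\beta_\al)-v_N=o(v_N).
\]
This proves the first assertion. The second follows because $\hat\mu_N$ has law $\mathcal N(\mu,v_N)$.
\end{proof}

\sect{Sharpness}
Theorem \ref{oracle} gives up half of the sample and a factor $G$. Both losses are necessary.

\begin{theorem}\label{lower}
Let $m\ge3$, and let $T$ be any estimator based on $X_1,\dots,X_N$.

{\rm(a)} If $N\le2m-3$ and $G\ge3/2$, there are a noise and a drift with $v_{m,G}(F)=0$ and $\EE(T-\mu)^2>0$.

{\rm(b)} There is an absolute constant $G_0$ with the following property. If $N\le Lm$ and $G\ge G_0$, there are a noise and a drift with
\[
\EE(T-\mu)^2\ge c_L\,G\,v_{m,G}(F)>0,
\]
where $c_L$ depends only on $L$. The noise can be taken Gaussian if the factor $G$ is replaced by $G^{3/4}$.
\end{theorem}

\begin{proof}
(a) We use an extremal word for the periodicity theorem of Fine and Wilf \cite{FW}. For $k\in\{m-1,m\}$ let $X$ be the $k$-periodic sequence of zeros and ones with a single one in each period and a uniform random phase. It is stationary with $\mu=1/k$. The filter $b_k$ has variance zero and gain $m/k\le3/2$. Under both models, $X$ begins with positive probability with $m-2$ zeros, a one, and $m-2$ zeros. On these data $T$ cannot equal both $1/m$ and $1/(m-1)$.

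(b) Let $0<\ep\le1$, $\theta=\ep/m$ and $\varsigma^2=N\ep^8$. Let $(A,B)$ be centered with identity covariance, and let $\zeta$ be an independent standard Gaussian white noise. Consider the two noises
\[
\xi^{(1)}_t=4A\cos\theta t+4B\sin\theta t+\varsigma\zeta_t,\qquad
\xi^{(2)}_t=A\cos2\theta t+B\sin2\theta t+\varsigma\zeta_t .
\]
With $k=\lfloor m/3\rfloor$, the filter
\[
p^{(j)}(z)=\frac{1-2\cos(jk\theta)z^k+z^{2k}}{2-2\cos(jk\theta)}\,b_k(z)\qquad(j=1,2)
\]
has length $m$ and annihilates the sinusoid in $\xi^{(j)}$. Since $\ep/5\le jk\theta\le2\ep/3$, its gain is at most $G_0\ep^{-4}$ for an absolute $G_0$. Choose $\ep$ so that $G=G_0\ep^{-4}$. Then both noises satisfy
\begin{equation}\label{small}
0<v_{m,G}\le\varsigma^2G/m\le LG_0\,\ep^4 .
\end{equation}

Let $r_j(\mu,a,b)$ be the risk of $T$ in model $j$ when $(A,B)$ is fixed at $(a,b)$. Compare model 1 at $(\mu,a,b)$ with model 2 at $(\mu+3a,a,2b)$, for $1\le a\le2$ and $0\le b\le\ep$. In both cases the data are Gaussian with covariance $\varsigma^2I$. Their means at time $t$ differ by
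\[
-2a(1-\cos\theta t)^2+4b\sin\theta t\,(1-\cos\theta t),
\]
which is at most $C_L\ep^4$ in absolute value. The mean vectors are thus within distance $C_L\varsigma$, so the integral of the minimum of the two densities is at least $c_L$. The drifts differ by at least $3$. Hence
\begin{equation}\label{two}
r_1(\mu,a,b)+r_2(\mu+3a,a,2b)\ge c_L .
\end{equation}

Let $R$ be the supremum of $\EE(T-\mu)^2$ over both models and all $\mu$. If $(A,B)$ is uniform on the four points $(\pm\sqrt2,0)$, $(0,\pm\sqrt2)$, then \eqref{two} with $(a,b)=(\sqrt2,0)$ gives $8R\ge c_L$. If $(A,B)$ is standard Gaussian, integrate \eqref{two} over $(\mu,a,b)\in[0,1]\times[1,2]\times[0,\ep]$. The Gaussian density is bounded below on $[1,2]\times[0,2]$ and all the drifts involved lie in $[0,7]$, so $CR\ge c_L\ep$. Comparison with \eqref{small} gives ratios of order $\ep^{-4}$ and $\ep^{-3}$, as claimed.
\end{proof}

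Letting $G\to\infty$ in (b), we see that no estimator has risk at most $Cv_m(F)$ for all Gaussian noises, however large $N$ is compared with $m\ge3$. So some restriction on the weights or on the spectrum is needed. Over all noises the price has exact order $G$. Over Gaussian noises it lies between $G^{3/4}$ and $G$, and we have not determined its exact order.

Next, the estimator in Theorem \ref{adapt} has to be nonlinear.

\begin{theorem}
There are no filters $w_N$ of length $N$ and constant $C_1$ such that $\si_F^2(w_N)\le C_1v_{\lfloor N/C_1\rfloor}(F)$ for all large $N$ and all densities satisfying \eqref{mono} with $K=1$.
\end{theorem}

\begin{proof}
Let $f$ be the indicator of $|\la|\ge\ep$. The filter $b_{\lceil m/2\rceil}\,b_{\lceil2\pi/\ep\rceil}^{\lfloor m\ep/(4\pi)\rfloor}$ shows that $v_m\le Cm^{-1}e^{-cm\ep}$. Filters with the stated property would therefore satisfy
\[
N\int_{x/N\le|\la|\le\pi}|w_N|^2d\la\le Ce^{-cx}\qquad(x>0).
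\]
Letting $x\to0$ shows that their gains are bounded, and hence so are the sums $\sum_j|w_{N,j}|$. Along a subsequence, $\sum_jw_{N,j}\delta_{j/N}$ converges weakly to a signed measure $w$ on $[0,1]$ of mass one. By Fatou's lemma, $\int_{|y|\ge x}|\hat w(y)|^2dy\le Ce^{-cx}$. So $w$ has a real analytic density on $\RR$. This density has compact support and must vanish, a contradiction.
\end{proof}

Finally, regular variation in Theorem \ref{eff} cannot be replaced by two-sided bounds.

\begin{theorem}
No sequence of estimators $T_N$ satisfies $(T_N-\hat\mu_N)/\sqrt{v_N}\to0$ in probability for $\mu=0$ and every Gaussian noise with a spectral density such that $1\le2\pi f\le2$.
\end{theorem}

\begin{proof}
In this class $1\le Nv_N\le2$. Let $N_j=2^{2^j}$, and for a sequence $\omega$ of zeros and ones put
\[
2\pi f_\omega(\la)=1+\sum_{j\ge1}\omega_j1_{\{1\le N_j|\la|\le2\}} .
\]
Take $N=N_j$ and fix all coordinates except $\omega_j$. Denote by $\Sigma^i$, $P^i$ and $\hat\mu^i$ the covariance matrix, the law and the MLE when $\omega_j=i$. The estimates below are uniform in the other coordinates.

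We have $I\le\Sigma^0\le\Sigma^1\le2I$ and $\operatorname{tr}(\Sigma^1-\Sigma^0)=1/\pi$. Hence $dP^0/dP^1\le e^{1/(2\pi)}<2$. On the other frequency bands $N|\la|$ tends to $0$ or to $\infty$, so \eqref{box} gives
\[
\|\Sigma^0\one-\one\|^2\le\one'(\Sigma^0-I)\one=o(N).
\]
In particular, if $\bar X$ is the sample mean, then $\bar X-\hat\mu^0$ has variance $o(1/N)$ under $P^0$.

The $t$-th coordinate of $(\Sigma^1-\Sigma^0)\one$ is $g(t/N)+o(1)$, uniformly in $t$, where
\[
g(y)=\frac1\pi\int_1^2\!\int_0^1\cos\big(x(y-u)\big)\,du\,dx .
\]
This function is analytic, positive at $1/2$, and tends to zero at infinity. So it is not constant on $[0,1]$, and the distance from $\Sigma^1\one$ to $\RR\one$ is at least $c\sqrt N$. Under $P^1$, the variable $\bar X-\hat\mu^1$ is the projection of $\bar X$ on the contrasts. Its variance is therefore
\[
\sup_{d\perp\one}\frac{(d'\Sigma^1\one)^2}{N^2\,d'\Sigma^1d}\ge\frac cN .
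\]
Under $P^0$ its variance is at least half as large. Hence there is $c>0$ such that $P^0(\sqrt N|\hat\mu^0-\hat\mu^1|>2c)\ge1/2$ for large $j$. Since $P^0\le2P^1$,
\[
\sum_{i=0,1}P^i\big(\sqrt N\,|T_N-\hat\mu^i|>c\big)\ge\frac14 .
\]
Now average over independent fair coordinates $\omega$. The probability that $\sqrt N|T_N-\hat\mu_N|>c$ has mean at least $1/8$ for all large $N=N_j$. By dominated convergence it cannot tend to zero for every $\omega$.
\end{proof}

\end{document}
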